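# An elementary proof of synchronization for passivity-based phase-locked loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of convergence for the generalized synchronous reference frame (SRF) and arctangent (ATAN) phase-locked loops of Zonetti, Gomis-Bellmunt, Prieto-Araujo and Cheah-Mañe. The grid frequency is constant and the proportional nonlinearity is continuous. A single inequality replaces the invariance principle, and neither linearization nor stable manifolds are used. Every solution of the SRF loop tends to one of two equilibria. If the nonlinearity is locally Lipschitz, almost every solution tends to the desired one. The ATAN loop is globally asymptotically stable for Carathéodory solutions, provided its phase error is reduced modulo $2\pi$. This reduction changes nothing when the reference angle is zero, and for every other reference the statement is false without it.

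## I. Introduction

A voltage source converter can exchange power with the grid in a controlled way only if it tracks the angle of the grid voltage. This is the task of a phase-locked loop (PLL). Zonetti *et al.* [1] derived from passivity two families of such loops, the gSRF- and gATAN-PLL, whose proportional action is a sign-preserving function $\Phi$. Their main result is that, at constant grid frequency, the first family synchronizes almost globally [1, Props. 3.2, 3.4, 3.5] and the second globally [1, Prop. 4.2].

For the sinusoidal loop with linear $\Phi$, convergence was stated by Viterbi [2] on the basis of a phase-plane analysis. The simplest complete proof we know combines an energy function with an invariance principle on the cylinder; see [3] and [4], where the method is traced to Bakaev. This is also the route of [1]. To pass from convergence to almost global synchronization, one then linearizes at the unwanted equilibrium and invokes the stable manifold theorem. Rantzer [5] approaches almost global stability through density functions instead. The arctangent loop has a further difficulty: its vector field is discontinuous, so the standard invariance principle [6] does not apply.

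Here we keep the classical energy function and dispense with these other tools. The key observation is that the energy loss rate depends only on the angle, and that the angle moves at bounded speed. Moving the angle therefore costs energy, and a finite supply forces it to converge. For all positive gains, all references and every continuous sign-preserving $\Phi$, we prove the following.

- Every solution of the gSRF-PLL converges to the desired equilibrium, which is stable, or to the antipodal one. If $\Phi$ is locally Lipschitz, the second case occurs only for a null set of initial conditions.
- The gATAN-PLL, with its phase error reduced modulo $2\pi$, is globally asymptotically stable for Carathéodory solutions.

The regularity of $\Phi$ and the notion of solution are left implicit in [1], and the reduction modulo $2\pi$ is absent there. Remark 3.2, Proposition 5.3 and Remark 5.4 show by counterexample that each of these points needs a hypothesis. The separate robustness estimate of [1, Sec. V], for time-varying frequency, is not treated.

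The ingredients have precedents. Deducing convergence from finite length is the idea of the arc-length tests of Bhat and Bernstein [7]. Differentiating a primitive of an integrable quantity is the device in Tao's alternative to Barbălat's lemma [8]. Our treatment of the antipodal equilibrium is an instance of the Kamke–Müller comparison argument [9]. The contribution is to combine these ideas into one direct proof for both loops, which invokes none of the cited results.

Section II puts the two loops in a common form and Section III proves convergence. Sections IV and V draw the consequences for the SRF- and ATAN-PLL, and Section VI concludes.

**Notation.** For $a\in\mathbb R$, $\langle a\rangle$ is the representative of $a$ modulo $2\pi$ in $[-\pi,\pi)$. The function $\operatorname{atan2}$ takes values in the same interval. A null set is a set of Lebesgue measure zero, and $J_2$ is the counterclockwise rotation of $\mathbb R^2$ by $\pi/2$.

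## II. Problem setup

We use the model of [1], under the following assumptions.

**Assumption 2.1.** The grid voltage is balanced and sinusoidal, with constant nonzero amplitude, angle $\theta$ and constant frequency $\omega=\dot\theta$.

**Assumption 2.2.** The gains $K_P,K_I$ are positive. The function $\Phi:\mathbb R\to\mathbb R$ is continuous, with $\Phi(0)=0$ and $s\Phi(s)>0$ for $s\ne0$.

The angle estimate obeys $\dot{\hat\theta}=\hat u$. Its error $\delta:=\hat\theta-\theta$ is observed through
$$\hat v_{dq}=(\hat V_d,\hat V_q)=\rho(\cos\delta,\sin\delta),$$
where $\rho>0$ is the constant written $\gamma V$ in [1]. The goal is to steer $\hat v_{dq}$ to a reference $v_{dq}=\rho(\cos r,\sin r)$, with $r\in[-\pi,\pi)$. Estimating the grid angle corresponds to $r=0$. Both loops have the form
$$\hat u=-K_P\Phi(y)+\hat\omega,\qquad \dot{\hat\omega}=-K_Iy, \tag{1}$$
and they differ only in the output $y$:
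$$\text{gSRF:}\quad y=-v_{dq}^\top J_2\hat v_{dq}=\rho^2\sin(\delta-r), \tag{2}$$
$$\text{gATAN:}\quad y=\langle\operatorname{atan2}(\hat V_q,\hat V_d)-r\rangle=\langle\delta-r\rangle. \tag{3}$$

Set $x:=\delta-r$ and $z:=\hat\omega-\omega$. Then $y$ is a function of $x$, and the closed loop reads
$$\dot x=z-f(x),\qquad \dot z=-g(x), \tag{4}$$
where $f:=K_P\Phi(y)$ and $g:=K_Iy$ are bounded and $2\pi$-periodic. Let $Z$ be the zero set of $y$, and let $U(x):=\int_0^xg$.

| Loop | $y(x)$ | $Z$ | $U(x)$ |
|---|---|---|---|
| gSRF | $\rho^2\sin x$ | $\pi\mathbb Z$ | $K_I\rho^2(1-\cos x)$ |
| gATAN | $\langle x\rangle$ | $2\pi\mathbb Z$ | $\tfrac12K_I\langle x\rangle^2$ |

Finally, define the dissipation rate $D:=fg=K_PK_I\,y\Phi(y)\ge0$. Assumption 2.2 gives the following property.

**(P)** At each point of $Z$, $f$ is continuous and vanishes. Near each point outside $Z$, $D$ is bounded below by a positive constant.

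This includes the jumps of $\langle x\rangle$, because $s\Phi(s)$ is continuous and positive at both $s=\pi$ and $s=-\pi$.

Solutions are understood in the sense of Carathéodory: they are locally absolutely continuous and satisfy (4) almost everywhere. For the gSRF-PLL these are the classical solutions. Uniqueness is not assumed.

**Remark 2.3.** The jumps of (3) affect neither existence of solutions nor the chain rule.

*Existence.* Away from a jump, Peano's theorem applies. At a jump, the velocity $z-K_P\Phi(\pi)$ on the left is smaller than the velocity $z-K_P\Phi(-\pi)$ on the right. At least one of them therefore points away from the jump, and a solution leaves on that side. Since $f$ and $g$ are bounded, every solution extends to $[0,\infty)$.

*Chain rule.* Let $H$ be a primitive of $g$ or of $D$. Then $H$ is Lipschitz, so $H(x(t))$ is locally absolutely continuous and has derivative zero whenever $\dot x=0$. The times at which $x$ is at a jump with $\dot x\neq0$ are isolated, hence countable. So the usual formula holds almost everywhere.

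## III. Convergence of angle and frequency

The next proposition covers both loops. It uses the classical energy
$$W(x,z):=U(x)+\tfrac12z^2\ \ge 0.$$

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2:*

*(a) Every solution of (4) converges to a point $(x_\infty,0)$ with $x_\infty\in Z$.*

*(b) For every even $h$, the equilibrium $(h\pi,0)$ is stable and attracts every solution starting in*
$$\hat{\mathcal R}^h:=\{(x,z):\ |x-h\pi|<\pi,\ W(x,z)<U(\pi)\}.$$

*Proof.* (a) Along a solution,
$$\dot W=g(x)\,(z-f(x))-z\,g(x)=-D(x).$$
Hence $W$ converges, $\int_0^\infty D(x(t))\,dt<\infty$, and $z$ is bounded. By (4), $|\dot x|\le M$ for some constant $M$.

Let $\Psi(x):=\int_0^xD$. Since $D$ is periodic and positive off the discrete set $Z$, the function $\Psi$ is an increasing homeomorphism of $\mathbb R$. Moreover,
$$\Big|\frac{d}{dt}\Psi(x)\Big|=D(x)\,|\dot x|\le M\,D(x). \tag{5}$$
The right-hand side is integrable in time. So $\Psi(x(t))$ converges, and therefore $x(t)$ converges to some $x_\infty\in\mathbb R$.

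By (P) and the integrability of $D(x(t))$, we have $x_\infty\in Z$ and $f(x(t))\to0$. Since $z^2=2W-2U(x)$ converges and $z$ is continuous, $z$ has a limit $z_\infty$. Then $\dot x=z-f(x)\to z_\infty$, and convergence of $x$ forces $z_\infty=0$.

(b) For $0<c\le U(\pi)$, no solution leaves $\{|x-h\pi|<\pi,\ W<c\}$, because $W$ does not increase and $W\ge U(\pi)$ on the lines $|x-h\pi|=\pi$. These neighbourhoods shrink to $(h\pi,0)$ as $c\to0$, which proves stability. In each of them, the limit from (a) satisfies $|x_\infty-h\pi|\le\pi$ and $U(x_\infty)<U(\pi)$, so $x_\infty=h\pi$. ∎

**Remark 3.2.** Continuity of $\Phi$ at the origin cannot be dropped. Take the gATAN-PLL with $K_P=K_I=1$ and $\Phi(s)=\operatorname{sgn}s+2s$. Then $(x,z)=(e^{-t},\,1+e^{-t})$ solves (4), and its frequency error tends to $1$.

Finitely many jumps elsewhere, as produced by gain switching, are harmless if their one-sided limits are nonzero. Property (P) still holds, so the proof applies unchanged to every solution defined on $[0,\infty)$.

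**Remark 3.3.** Inequality (5) also limits cycle slipping. If $W_0$ is the initial energy and $|x(t)-x(0)|\ge2\pi n$ at some time, then
$$n\int_0^{2\pi}D\ \le\ \big(\sqrt{2W_0}+\sup|f|\big)\,W_0 .$$

## IV. SRF-PLL

We now return to $dq$ coordinates. Even multiples of $\pi$ in the variable $x$ correspond to $\hat v_{dq}=v_{dq}$, and odd multiples to $\hat v_{dq}=-v_{dq}$.

**Proposition 4.1.** *Under Assumptions 2.1 and 2.2, every solution $(\hat v_{dq},\hat\omega)$ of the gSRF-PLL (1), (2) converges to $(v_{dq},\omega)$ or to $(-v_{dq},\omega)$. The first equilibrium is asymptotically stable.*

*Proof.* This is Proposition 3.1 with $Z=\pi\mathbb Z$. ∎

It remains to show that the second limit is exceptional. In [1] this is argued for linear $\Phi$ by linearization, with a footnote on the general loop. We need only the local Lipschitz condition that the invariance principle of [6] already presupposes. In particular, $\Phi$ need not be monotone, nor differentiable at $0$.

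**Proposition 4.2.** *If in addition $\Phi$ is locally Lipschitz, the initial conditions whose solutions converge to $(-v_{dq},\omega)$ form a null set.*

*Proof.* The vector field (4) is now globally Lipschitz, so it has a flow $\varphi_t$, $t\in\mathbb R$, of Lipschitz maps. Let $N$ be the closed set of points whose forward solutions stay in the strip $|x-\pi|\le\pi/2$. On this strip $g$ is decreasing.

We claim that $N$ meets each vertical line at most once. Otherwise, take two solutions starting in $N$ whose differences $p:=x_2-x_1$ and $q:=z_2-z_1$ satisfy $p(0)=0$ and $q(0)>0$. By (4),
$$\dot p=q\ \text{ whenever } p=0,\qquad \dot q\ge0\ \text{ whenever } p\ge0.$$
Thus $p>0$ for small $t>0$. At a first return of $p$ to zero we would have $\dot p=q\ge q(0)>0$, which is impossible. Hence $p>0$ and $q\ge q(0)$ for all $t>0$. This contradicts Proposition 3.1, by which $z_1,z_2\to0$.

By Fubini's theorem, $N$ is null, and so is each Lipschitz image $\varphi_{-n}(N)$, $n\in\mathbb N$. Every solution tending to $(\pi,0)$ starts in one of these countably many sets. The other odd multiples of $\pi$ follow by periodicity. ∎

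**Corollary 4.3.** *Under Assumption 2.1, consider the conventional SRF-PLL*
$$\hat u=-k_P\hat V_q+\hat\omega,\qquad\dot{\hat\omega}=-k_I\hat V_q,\qquad k_P,k_I>0.$$
*Then $\hat\omega\to\omega$ for every initial condition, and $\hat\theta-\theta$ tends to a multiple of $2\pi$ for almost every initial condition.*

*Proof.* Take $r=0$, $\Phi(s)=s$, $K_P=k_P/\rho$ and $K_I=k_I/\rho$. ∎

**Remark 4.4.** The exceptional set contains more than the unwanted equilibria, contrary to the discussion following [1, Prop. 3.5]. Indeed, the basins of the points $(h\pi,0)$, $h$ even, are open, nonempty and disjoint. They cannot cover the plane with a discrete set removed, since that set is connected.

## V. ATAN-PLL

For the output (3) there is no unwanted equilibrium, so no further argument is needed.

**Proposition 5.1.** *Under Assumptions 2.1 and 2.2, the equilibrium $(v_{dq},\omega)$ of the gATAN-PLL (1), (3) is globally asymptotically stable: it is stable and attracts every Carathéodory solution.*

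*Proof.* This is Proposition 3.1 with $Z=2\pi\mathbb Z$. ∎

Choosing $r=0$ and $\Phi(s)=s$ gives the conventional loop.

**Corollary 5.2.** *Under Assumption 2.1, consider the ATAN-PLL*
$$\hat u=-K_P\operatorname{atan2}(\hat V_q,\hat V_d)+\hat\omega,\qquad\dot{\hat\omega}=-K_I\operatorname{atan2}(\hat V_q,\hat V_d),$$
*with $K_P,K_I>0$. Along every Carathéodory solution, $\hat\omega\to\omega$ and $\hat\theta-\theta$ tends to a multiple of $2\pi$.*

This completes the proof of the main result. The rest of the section explains how our statement relates to the one printed in [1].

The output in [1, Prop. 4.2] is $\langle\delta\rangle-r$, whereas (3) is $\langle\delta-r\rangle$. The two coincide when $r=0$. For every other reference, the former does not give global convergence.

**Proposition 5.3.** *Let Assumptions 2.1 and 2.2 hold, let $r\ne0$, and use $y=\langle\delta\rangle-r$ in (1). Then $|\hat\omega(t)|\to\infty$ for a nonempty open set of initial conditions.*

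*Proof.* Let $B:=\sup_\delta|K_P\Phi(y)|$ and $E:=\tfrac12z^2+\tfrac12K_I\langle\delta\rangle^2$. Along solutions,
$$\dot E=K_I\big(rz-\langle\delta\rangle K_P\Phi(y)\big)\ge K_I(rz-\pi B).$$
Fix $c>\pi B/|r|$, and start with $rz(0)>0$ and $z(0)^2>c^2+K_I\pi^2$. As long as $|z|\ge c$, the sign of $z$ is unchanged and $\dot E\ge K_I(|r|c-\pi B)>0$. During this time,
$$z^2\ge2E-K_I\pi^2\ge z(0)^2-K_I\pi^2>c^2.$$
So $|z|$ never reaches $c$. Hence $E\to\infty$, and thus $|z|\to\infty$. ∎

**Remark 5.4.** The notion of solution matters. At $x=\pi$, $z=\tfrac12K_P(\Phi(\pi)+\Phi(-\pi))$, the two one-sided vector fields of (4) average to zero. Filippov's convexification adds an equilibrium there, so Proposition 5.1 does not hold for all Filippov solutions.

**Remark 5.5.** Within the strip $|x-h\pi|<\pi$, the region of attraction estimate $\hat{\mathcal R}^h$ of Proposition 3.1 is
$$z^2<2K_I\rho^2(1+\cos x)\quad\text{(gSRF)},\qquad (x-h\pi)^2+z^2/K_I<\pi^2\quad\text{(gATAN)}.$$
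These sets correct the formulas in [1, Props. 3.5 and 4.4], which include other equilibria when $K_I$ is large.

## VI. Conclusions

At constant grid frequency and for continuous $\Phi$, convergence of both loops follows from the energy balance and inequality (5). The argument needs no limit sets and no uniqueness of solutions, so it treats the discontinuous arctangent output (3) in the same lines as the sinusoidal one. For locally Lipschitz $\Phi$, comparing two solutions then shows that the gSRF-PLL locks to the wrong angle only from a null set of initial conditions. The proof relies on the dissipation rate being a function of the angle alone, and it does not cover weak-grid models in which this structure is lost.
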